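# The PAV Algorithm is Admissible for Three Decision Thresholds, but not for Four

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *pool-adjacent-violators (PAV) algorithm* finds the monotonic calibration of a binary classifier that minimizes every regular binary proper scoring rule on the training labels. We ask when some other calibrator has lower expected cost on *new* labels, whatever the true monotonic probabilities may be. The answer depends on the number of decision thresholds in the scoring rule. With at most three thresholds, PAV is admissible for every number of trials. With four or more, it is inadmissible for all sufficiently large numbers of trials. This extends results for squared-error and similar losses to the whole family of rules. We further show that no calibrator improves on PAV for all rules at once, although one does so for all *convex* rules at once. With enough trials, the latter improvement holds for log-likelihood-ratios at every prior.

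**Key words.** pool-adjacent-violators algorithm, proper scoring rule, calibration, admissibility, isotonic regression

## 1. Introduction

The PAV algorithm is widely used to calibrate the scores of pattern classifiers. Brümmer and du Preez [5] proved that it is optimal for all regular binary proper scoring rules, convex or not, and at every prior. That optimality concerns the labels on which PAV was trained. Our contribution is to determine the rules for which PAV also cannot be uniformly improved on new labels.

The remainder of this introduction describes the calibration task (§1.1), the scoring rules (§1.2) and the criterion of admissibility (§1.3). The problem is stated in §2 and related to earlier work in §3. The proofs occupy §4, and §5 carries them over to log-likelihood-ratios. We close in §6 with remarks on the scope of the results.

In summary, with $T$ denoting the number of trials:

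1. PAV is admissible for every $T$ **if and only if the scoring rule has at most three thresholds** (theorems 4 and 8).
2. No other calibrator is as good as PAV for all rules simultaneously (corollary 5).
3. For $T\ge7$, a single calibrator is strictly better than PAV for all convex rules (theorem 10). For large $T$, this can be achieved at all priors simultaneously (theorem 13).

### 1.1. Calibration

A classifier has produced scores for $T$ trials, which are indexed in order of increasing score. Each trial belongs to the target class $\theta_1$ or the non-target class $\theta_2$. We code these labels as $y_t=1$ and $y_t=0$ respectively. A *calibrator* maps $y=(y_1,\dots,y_T)$ to target probabilities $q_1,\dots,q_T$, one for each score. The scores play no further role.

### 1.2. Regular binary proper scoring rules

Following [5], a *regular binary proper scoring rule* (RBPSR) is specified by a probability distribution $\rho$ on $(0,1)$, which may contain point masses:

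$$
C_\rho(\theta_1,q)=\int_{[q,1)}\frac{d\rho(\eta)}{\eta},\qquad
C_\rho(\theta_2,q)=\int_{(0,q)}\frac{d\rho(\eta)}{1-\eta}. \tag{1}
$$

We call the points of $(0,1)$ in the support of $\rho$ the *thresholds* of the rule. A rule with $k$ thresholds is the cost of a Bayes decision among $k+1$ actions. One threshold gives accept/reject, and two give accept/undecided/reject.

Put $d\omega(\eta)=d\rho(\eta)/\bigl(\eta(1-\eta)\bigr)$. The expected cost of the output $q$, when the target probability is $p$, is

$$e(p,q)=p\,C_\rho(\theta_1,q)+(1-p)\,C_\rho(\theta_2,q).$$

If $q\le q'$ and both have finite costs, then (1) gives

$$
e(p,q')-e(p,q)=\int_{[q,q')}(\eta-p)\,d\omega(\eta). \tag{2}
$$

We use three subclasses of rules.

1. A rule is *bounded* if its costs are bounded, or equivalently if $\omega$ is finite.
2. A rule is *strict* if every point of $(0,1)$ is a threshold. Then $q=p$ is the only minimizer of $e(p,q)$.
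3. A rule is *convex* if both costs are convex in $q$. The Brier rule (constant density $\omega$) and the logarithmic rule (constant density $\rho$) are examples.

### 1.3. Expected cost on new labels

Suppose that the monotonicity assumption behind PAV is correct, so that the labels are drawn independently with unknown non-decreasing target probabilities. We train on one draw of the labels and pay the RBPSR cost on a second, independent draw at the same scores.

No calibrator is best for all values of the unknown probabilities. The classical minimal requirement is *admissibility*: no competitor should be as good for all of them and better for some.

## 2. Main decision problem statement

1. The unknown parameter $p$ lies in $\Theta=\{p:0<p_1\le\dots\le p_T<1\}$. The training labels have likelihood
$$L(y\mid p)=\prod_{t}p_t^{y_t}(1-p_t)^{1-y_t}.$$
2. A calibrator $q$ maps $y$ to $q(y)\in[0,1]^T$. As usual in decision theory, it may randomize (see appendix A). Its *risk* is
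$$R_\rho(p,q)=\sum_y L(y\mid p)\sum_{t}\mathbb E\,e\bigl(p_t,q_t(y)\bigr),$$
where $\mathbb E$ averages over any randomization.
3. With $S_k=y_1+\dots+y_k$, the PAV calibrator has the closed form [1]
$$
\operatorname{PAV}_t(y)=\max_{0\le i<t}\ \min_{t\le j\le T}\frac{S_j-S_i}{j-i}. \tag{3}
$$
4. A calibrator $q$ *dominates* PAV if $R_\rho(p,q)\le R_\rho(p,\operatorname{PAV})$ for all $p\in\Theta$, with strict inequality for some $p$. PAV is *admissible* if no calibrator dominates it.

The problem is to find the rules for which PAV is admissible, and to decide whether one calibrator can dominate it for many rules simultaneously. Class weights are added in §5.

## 3. Relationship of our results to previous work

The simultaneous optimality of PAV on the training data goes back to Barlow et al. [2] for Bregman losses. It was proved for RBPSRs and log-likelihood-ratios in [5], and generalized in [10]. For new data, Hu, Tian and Yang [8] bound the excess cost of PAV over a family of proper losses, and Rossellini et al. [13] bound its calibration error. Such bounds do not decide admissibility.

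The closest work is that of Sackrowitz and Strawderman [15], who studied (3) as the maximum likelihood estimator of ordered binomial parameters. For squared error and similar strictly convex functions of the estimation error, they showed that it is inadmissible apart from some exceptional designs. The Brier case of our theorem 11, including the cut-off at seven trials, is theirs. Improved estimators were given in [14]; see [16] for a survey. As far as we know, the question has not been posed for general proper scoring rules.

A strict rule forces a Bayes calibrator to *equal* a posterior mean. A rule with finitely many thresholds only forces it to lie on the same side of each threshold. Our main task is to find out how much freedom this leaves.

Domination under a whole class of losses was studied by Hwang [9], for increasing functions of the norm of the error, which form a different class from ours. The link between admissible and Bayes procedures is classical, and the induction in theorem 11 is a stepwise Bayes argument of the kind treated by Brown [3]. The description of convex rules comes from [6, 11]. The absorption of the prior into $\rho$ comes from [4].

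## 4. Proofs of admissibility and inadmissibility

After two preliminary lemmas, §4.2 shows that PAV is a Bayes procedure for any three thresholds, and §4.3 shows that it cannot be even approximately Bayes for four. The explicit construction in §4.4 is independent of these two. In §4.5 we combine the tools to find the exact cut-off for strict rules.

### 4.1. Preliminaries

**Lemma 1.** *Let $F_k=S_k-\eta k$. Then $\operatorname{PAV}_t(y)<\eta$ if and only if $\min_{k\ge t}F_k<\min_{k<t}F_k$. The same equivalence holds with both inequalities reversed.*

*Proof.* For $i<j$, the sign of $(S_j-S_i)/(j-i)-\eta$ is the sign of $F_j-F_i$. Substitute this in (3). ∎

The next lemma shows that our dominating calibrators may be taken to be monotonic.

**Lemma 2.** *Sorting outputs of finite cost into non-decreasing order does not increase $\sum_t e(p_t,q_t)$, for any $p\in\Theta$ and any RBPSR.*

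*Proof.* The function $D=C_\rho(\theta_1,\cdot)-C_\rho(\theta_2,\cdot)$ is non-increasing. If $i<j$ and $q_i>q_j$, then exchanging them changes the sum by $(p_j-p_i)\bigl(D(q_i)-D(q_j)\bigr)\le0$. ∎

We reserve the word *prior* for the class prior, and call a finitely supported distribution $\Pi$ on $\Theta$ a *hyperprior*. It determines marginal probabilities and posterior means:

$$
Q(y)=\int L(y\mid p)\,d\Pi>0,\qquad m_t(y)=\frac1{Q(y)}\int p_t\,L(y\mid p)\,d\Pi .
$$

Since $e$ is affine in its first argument,

$$
\int R_\rho(p,q)\,d\Pi=\sum_yQ(y)\sum_t\mathbb E\,e\bigl(m_t(y),q_t(y)\bigr). \tag{4}
$$

Write $o_t=p_t/(1-p_t)$. If $z'$ is obtained from $z$ by changing label $t$ from 0 to 1, then $L(z'\mid p)=o_tL(z\mid p)$. Multiplying by $1-p_t$ and integrating gives

$$
Q(z')\bigl(1-m_t(z')\bigr)=Q(z)\,m_t(z). \tag{5}
$$

### 4.2. At most three thresholds

We enforce the outer two thresholds with probabilities close to 0 and 1. Between them, we place almost all the weight exactly on the middle threshold, and let a small remainder break the tie.

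**Lemma 3.** *For any $T$ and any $0<\eta_1<\eta_2<\eta_3<1$, there is a hyperprior such that for all $y$, $t$ and $l\in\{1,2,3\}$:*

$$
\operatorname{PAV}_t(y)\le\eta_l\ \Rightarrow\ m_t(y)<\eta_l,\qquad
\operatorname{PAV}_t(y)>\eta_l\ \Rightarrow\ m_t(y)>\eta_l. \tag{6}
$$

*Proof.* Choose irrational $\xi_l\in(\eta_l,1)$ such that $(\eta_l,\xi_l]$ contains no fraction with denominator at most $T$. The numbers $S_k-\xi_lk$ are distinct for different $k$. Let $k_l=k_l(y)$ be the index of the smallest. By lemma 1, $\operatorname{PAV}_t(y)\le\eta_l$ exactly when $t\le k_l$. In particular, $k_1\le k_2\le k_3$.

There are finitely many label sequences and index ranges, so each small constant below can be chosen to serve all of them.

*Step 1: one threshold on a segment.* Fix $0\le i<j\le T$ and consider only the trials $i<t\le j$. For $k=i,\dots,j$, define a step sequence by

$$p_t=\gamma^{1-\xi_2}\quad(t\le k),\qquad p_t=1-\gamma^{\xi_2}\quad(t>k).$$

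It is monotonic for small $\gamma$. As $\gamma\to0$, its likelihood is asymptotic to $\gamma$ raised to the power

$$(1-\xi_2)(S_k-S_i)+\xi_2(j-k-S_j+S_k)=S_k-\xi_2k+\text{const}.$$

Under the uniform mixture of these sequences, the posterior therefore concentrates on the index $k^*\in[i,j]$ that minimizes $S_k-\xi_2k$. Fix $\gamma$ so small that the posterior mean is below $\eta_2$ for $t\le k^*$ and above $\eta_2$ for $t>k^*$.

*Step 2: shrinking to the middle threshold.* Let $\Gamma_{i,j}$ give weight $\delta$ to that mixture and weight $1-\delta$ to the constant sequence $p_t=\eta_2$. The constant sequence contributes nothing to $\int(p_t-\eta_2)L\,d\Gamma_{i,j}$. So for every $\delta>0$, each posterior mean remains strictly on the same side of $\eta_2$. As $\delta\to0$, it tends to $\eta_2$. Fix $\delta$ so small that all these means lie in $(\eta_1,\eta_3)$.

*Step 3: locating the segment.* Define $\Pi$ as follows. Draw a pair $0\le i\le j\le T$ with probability proportional to $\epsilon^{j-i}$. Put

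$$p_t=\epsilon^{1/\xi_1}\quad(t\le i),\qquad p_t=1-\epsilon^{1/(1-\xi_3)}\quad(t>j),$$

and draw the remaining coordinates, if any, from $\Gamma_{i,j}$. For small $\epsilon$, all these sequences lie in $\Theta$.

As $\epsilon\to0$, the joint probability of $(i,j)$ and $y$ is asymptotic to a positive constant times $\epsilon$ raised to the power

$$
\frac{S_i}{\xi_1}+(j-i)+\frac{T-j-S_T+S_j}{1-\xi_3}
=\frac{S_i-\xi_1i}{\xi_1}+\frac{S_j-\xi_3j}{1-\xi_3}+\frac{T-S_T}{1-\xi_3}.
$$

This exponent is uniquely minimized at $(i,j)=(k_1,k_3)$. Hence $m_t(y)\to0$ for $t\le k_1$, and $m_t(y)\to1$ for $t>k_3$. For the other $t$, it tends to the posterior mean under $\Gamma_{k_1,k_3}$. On that segment $k^*=k_2$, so the limit lies in $(\eta_1,\eta_2)$ for $t\le k_2$ and in $(\eta_2,\eta_3)$ for $t>k_2$. Thus (6) holds for small $\epsilon$. ∎

**Theorem 4.** *If an RBPSR has at most three thresholds, then PAV is admissible for every $T$. Moreover, a calibrator whose risk nowhere exceeds that of PAV almost surely makes the same decisions as PAV at every threshold.*

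*Proof.* Choose three points that include the thresholds, and take $\Pi$ from lemma 3. By (2) and (4), the integral of $R_\rho(p,q)-R_\rho(p,\operatorname{PAV})$ is

$$
\sum_{y,t,l}Q(y)\,\omega(\{\eta_l\})\,\bigl(\eta_l-m_t(y)\bigr)\Bigl(\Pr[q_t(y)>\eta_l]-\mathbf 1[\operatorname{PAV}_t(y)>\eta_l]\Bigr).
$$

By (6), every term is non-negative and $\eta_l-m_t(y)\ne0$. If the risk of $q$ nowhere exceeds that of PAV, every term must vanish. The decisions at the thresholds then agree, so the two risks are identical. ∎

**Corollary 5.** *If $R_\rho(p,q)\le R_\rho(p,\operatorname{PAV})$ for every $p\in\Theta$ and every bounded strict RBPSR, then $q(y)=\operatorname{PAV}(y)$ almost surely, for every $y$.*

*Proof.* Fix $\eta\in(0,1)$. Let $\rho_s$ give weight $s$ to the Brier rule and weight $1-s$ to the uniform distribution on $[\eta,\eta+s]$. For small $s$, these rules are strict and uniformly bounded. As $s\to0$, their costs converge pointwise to those of the rule with the single threshold $\eta$, so the risk inequality passes to that rule.

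By theorem 4, the events $q_t(y)>\eta$ and $\operatorname{PAV}_t(y)>\eta$ agree almost surely. Now let $\eta$ range over the rationals. ∎

### 4.3. Four thresholds

We first show that admissibility requires an approximate version of (6).

**Lemma 6.** *Let $H$ be a finite set of thresholds of a bounded RBPSR. Let $\zeta>0$ satisfy $\eta\pm\zeta\in(0,1)$ for all $\eta\in H$. If PAV is admissible, then some hyperprior satisfies, for all $y$, $t$ and $\eta\in H$:*

$$
\operatorname{PAV}_t(y)<\eta\ \Rightarrow\ m_t(y)\le\eta+\zeta,\qquad
\operatorname{PAV}_t(y)>\eta\ \Rightarrow\ m_t(y)\ge\eta-\zeta. \tag{7}
$$

*Proof.* For each $y$, each $t$ and each $x\in\{\eta\pm\zeta:\eta\in H\}$, define the gain from replacing one PAV output by $x$:

$$G_{y,t,x}(p)=L(y\mid p)\bigl[e(p_t,\operatorname{PAV}_t(y))-e(p_t,x)\bigr].$$

Let $\mathcal M$ be the convex hull of the vectors $G(p)$, for $p\in\Theta$. Suppose that $\mathcal M$ misses the non-positive orthant.

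A non-empty polyhedron and a non-empty convex set disjoint from it can be separated by a hyperplane that does not contain the convex set [12, theorem 20.2]. So there is a vector $\lambda\ge0$ with $\lambda\cdot G(p)\ge0$ on $\Theta$, and with strict inequality somewhere. Scale $\lambda$ to have total sum at most 1.

Now modify PAV as follows. On observing $y$, make the single replacement $(t,x)$ with probability $\lambda_{y,t,x}$, and otherwise make none. This lowers the risk by $\lambda\cdot G(p)$, contradicting admissibility.

Hence some hyperprior has $\int G\,d\Pi\le0$. Writing $m=m_t(y)$ and $r=\operatorname{PAV}_t(y)$, this says that $e(m,r)\le e(m,x)$ for each $x$. If $r<\eta$, take $x=\eta+\zeta$. Then (2) gives

$$\int_{[r,x)}(\eta'-m)\,d\omega(\eta')\ge0 .$$

Since $\eta$ is a threshold, this interval has positive mass, and so $m\le x$. The case $r>\eta$ follows in the same way with $x=\eta-\zeta$. ∎

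In the next proof, the outer two thresholds limit how far a few changes of labels can move the posterior. The inner two thresholds require it to move further than that.

**Lemma 7.** *Let $0<a<b<c<d<1$ and $H=\{a,b,c,d\}$. There are $T_0$ and $\zeta>0$ such that, for $T\ge T_0$, no hyperprior satisfies (7).*

*Proof.* Put $\Lambda=2/\min(a,1-d)$ and choose an integer $M>\Lambda^6/(c-b)^2$. Then choose $\zeta>0$ so small that $\zeta\le1/\Lambda$, $2\zeta<c-b$ and

$$
(c-b-2\zeta)^2>\Lambda^4\bigl(2\zeta+\Lambda^2/M\bigr). \tag{8}
$$

*The base sequence.* Index the trials by $-N_1<t\le N_2$, where $N_1+N_2=T$. Normalize all cumulative sums so that $S_0=0$, which does not affect lemma 1. Define $y_t=S_t-S_{t-1}$, where

$$
S_k=\lfloor bk\rfloor+1\quad(k<0),\qquad S_0=0,\qquad S_k=\lfloor ck\rfloor+1\quad(k>0).
$$

These labels are all 0 or 1. Also $S_{-1}=0$, so $y_0=0$, and

$$
S_k>bk\quad(k\neq0),\qquad S_k\ge ck\quad(k\ge0). \tag{9}
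$$

Continued indefinitely, the pattern has infinitely many zeros and ones in each direction. We can therefore fix the following positions, independently of $N_1$ and $N_2$:

- a position $u<0$ with $y_u=1$;
- positions $i_1<j_1<\dots<i_M<j_M<u$, with $y_{i_n}=1$, $y_{j_n}=0$ and $j_n\ge i_n+2$;
- positions $\alpha_1<\alpha_2<i_1$ with label 1, and positions $0<\beta_1<\beta_2$ with label 0.

For all sufficiently large $T$, we can arrange that

$$
(b-a)N_1>|\alpha_1|+3,\qquad (d-c)N_2>\beta_2+3. \tag{10}
$$

Suppose that a hyperprior satisfies (7). Let $\mathbb E_y$ denote posterior expectation given the base sequence, and put $U=o_0/o_{i_1}\ge1$.

*Step 1: the outer thresholds bound $U$.* Flip the labels at $\beta_1,\beta_2,\alpha_1,\alpha_2$, one after another. Each resulting sequence $z$ has cumulative sums satisfying $S_k\le S^z_k\le S_k+2$.

For $k<\beta_2$ we have $S^z_k-dk\ge-\beta_2$, whereas (10) gives

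$$S^z_{N_2}-dN_2\le3-(d-c)N_2<-\beta_2.$$

By lemma 1, $\operatorname{PAV}_t(z)<d$ for $t=\beta_1,\beta_2$. Similarly, for $k\ge\alpha_1$ we have $S^z_k-ak\ge\alpha_1$, whereas

$$S^z_{-N_1}+aN_1\le3-(b-a)N_1<\alpha_1.$$

So $\operatorname{PAV}_t(z)>a$ for $t=\alpha_1,\alpha_2$.

By (7), we have $1-m_t(z)\ge1/\Lambda$ after a flip to 1 at $t$, and $m_t(z)\ge1/\Lambda$ after a flip to 0. By (5), each flip therefore multiplies $Q$ by at most $\Lambda$. Using the monotonicity of the odds,

$$
\mathbb E_y\,U^2\le\mathbb E_y\frac{o_{\beta_1}o_{\beta_2}}{o_{\alpha_1}o_{\alpha_2}}\le\Lambda^4. \tag{11}
$$

*Step 2: the posterior is almost flat between $u$ and $0$.* Let $z^n$ be $y$ with the labels at $i_n$ and $j_n$ exchanged. This lowers $S_k$ by one for $i_n\le k<j_n$.

At least one of $bi_n$ and $b(i_n+1)$ is not an integer, and at that index the lowered sum is $\lfloor bk\rfloor<bk$. By (9) and lemma 1, $\operatorname{PAV}_u(z^n)>b$. The likelihood ratio of $z^n$ to $y$ is $Z_n=o_{j_n}/o_{i_n}\ge1$, so (7) gives

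$$\mathbb E_y\bigl[Z_n(p_u-b+\zeta)\bigr]\ge0,\qquad n=1,\dots,M.$$

The intervals $[i_n,j_n]$ are disjoint, so $\sum_n(Z_n-1)\le\prod_nZ_n\le U$. Add the $M$ inequalities, and use $|p_u-b+\zeta|\le1$ and (11):

$$M\,\mathbb E_y[p_u-b+\zeta]\ge-\mathbb E_yU\ge-\Lambda^2 .$$

On the other hand, (9) and lemma 1 give $\operatorname{PAV}_0(y)<b$, and hence $\mathbb E_y\,p_0\le b+\zeta$. Therefore

$$
\mathbb E_y[p_0-p_u]\le2\zeta+\Lambda^2/M. \tag{12}
$$

*Step 3: one exchange creates a jump there.* Let $y'$ be $y$ with the labels at $u$ and $0$ exchanged. Its cumulative sums are unchanged for $k<u$ and for $k\ge0$, while $S'_{-1}=-1$. Since $-1+b<0$ and $-1+c<0$, lemma 1 and (9) give

$$\operatorname{PAV}_u(y')<b,\qquad\operatorname{PAV}_0(y')>c.$$

The likelihood ratio of $y'$ to $y$ is $Z=o_0/o_u$, and $1\le Z\le U$. By (7),

$$c-b-2\zeta\le\frac{\mathbb E_y[Z(p_0-p_u)]}{\mathbb E_yZ}\le\mathbb E_y\bigl[U(p_0-p_u)\bigr].$$

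Since $0\le p_0-p_u\le1$, the Cauchy–Schwarz inequality with (11) and (12) bounds the square of the right side by $\Lambda^4(2\zeta+\Lambda^2/M)$. This contradicts (8). ∎

**Theorem 8.** *If an RBPSR has at least four thresholds, then PAV is inadmissible for all sufficiently large $T$.*

*Proof.* For a bounded rule, combine lemmas 6 and 7. For an unbounded rule, one of the outputs 0 and 1 has infinite expected cost, and PAV produces each with positive probability. The constant output $\frac12$ then dominates PAV. ∎

Removing the infinite costs does not restore admissibility. Clip the PAV outputs to $[\tau,1-\tau]$, with $0<\tau<\min(a,1-d)$. All costs are then finite and no output changes its side of any point of $H$, so the proofs of both lemmas apply to the clipped calibrator.

### 4.4. One improvement for all convex rules

For $K\ge1$, let $\mathcal C_K$ be the class of rules for which $\omega$ has a density such that

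$$\eta^K\omega(\eta)\ \text{is non-decreasing},\qquad(1-\eta)^K\omega(\eta)\ \text{is non-increasing}.$$

The convex rules form $\mathcal C_1$ (appendix A), and we shall need $\mathcal C_3$ in §5.

Scaling the costs does not affect comparisons, so in this subsection we normalize $\omega(\frac12)=1$. On $[\frac14,\frac78]$, the function $\log\omega$ is $8K$-Lipschitz. On that interval, $\omega$ therefore has a positive lower bound, an upper bound and a Lipschitz constant $J$, all depending only on $K$.

Let $T\ge7$, $n=\lfloor T/2\rfloor$ and $s=n+2$. Consider the label sequences

$$(1,0,\underbrace{1,\dots,1}_{k},0,\dots,0),\qquad k=n-1,\ n,\ n+1.$$

Call them $y^-,y^0,y^+$, and call their likelihoods $L_-,L_0,L_+$. On $y^-$, PAV is constant, with value $r_-=n/T$. On $y^0$ and $y^+$, its first two outputs are $\frac12$, and the others are $r_0=n/(T-2)$ and $r_+=(n+1)/(T-2)$ respectively. Note that

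$$\tfrac37\le r_-\le\tfrac12<r_0<r_+\le\tfrac56.$$

Write $x=p_s$, $x'=p_{s+1}$, $f=p_T-p_1$ and $W=L_-+L_+$. We make four small moves. By (2), they reduce the risk at the following rates.

| Sequence | Move | Rate of risk reduction |
|---|---|---|
| $y^-$ | lower $q_1$ and raise $q_T$ | $g_1=L_-\,\omega(r_-)\,f$ |
| $y^0$ | raise $q_1$ and lower $q_s$ | $g_2=L_0\bigl[p_1-\frac12+\omega(r_0)(r_0-x)\bigr]$ |
| $y^-$ | lower $q_s$ | $g_3=L_-\,\omega(r_-)(r_--x)$ |
| $y^+$ | raise $q_{s+1}$ | $g_4=L_+\,\omega(r_+)(x'-r_+)$ |

**Lemma 9.** *Suppose that either (i) $K=1$ and $T\ge7$, or (ii) $K$ is arbitrary and $T$ is sufficiently large in terms of $K$. Then there are positive $\lambda_1,\dots,\lambda_4$ such that*

$$
\textstyle\sum_l\lambda_lg_l\ge W \tag{13}
$$

*for every $p\in\Theta$ and every normalized rule in $\mathcal C_K$.*

*Proof.* The likelihoods satisfy $xL_-=(1-x)L_0$ and $(1-x')L_+=x'L_0$. Since $x\le x'$, it follows that

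$$
L_0^2\le L_-L_+,\qquad L_0\le\frac W2,\qquad \frac{L_0}{x(1-x)}\le W+2L_0. \tag{14}
$$

Put $\Delta=r_0-\frac12>0$. It suffices to find positive $\mu,\kappa,\nu$, independent of $p$ and of the rule, such that

$$
g_2/\Delta+\mu(g_3+g_4)\ge\kappa W-\nu L_0f. \tag{15}
$$

Indeed, (14) and $f\le1$ give $\nu L_0f\le\frac\kappa2L_++\frac{\nu^2}{2\kappa}L_-f$. A fixed multiple of $g_1$ covers the last term, which leaves at least $\kappa W/2$. Rescaling then gives (13).

In both cases we use the bound $g_2\ge L_0h(x)-L_0f$, where

$$h(x)=x-\tfrac12+\omega(r_0)(r_0-x)=\Delta+\bigl(\omega(r_0)-1\bigr)(r_0-x).$$

*Case (i).* The definition of $\mathcal C_1$ gives

$$h(0)=r_0\omega(r_0)-\tfrac12\ge0,\qquad h(1)=\tfrac12-(1-r_0)\omega(r_0)\ge0.$$

As $h$ is affine and $h(r_0)=\Delta$, we obtain $h(x)\ge x(1-x)\bigl(h(0)+h(1)\bigr)\ge\Delta\,x(1-x)$. By (14), $L_0h(x)/\Delta\ge L_0^2/(2W)$.

The definition of $\mathcal C_1$ also gives $\frac12\le\omega(r_\pm)\le3$. Hence

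$$
\begin{aligned}
g_3&=\omega(r_-)\bigl(r_-L_--(1-x)L_0\bigr)\ge\tfrac1{12}L_--3L_0,\\
g_4&=\omega(r_+)\bigl((1-r_+)L_+-x'L_0\bigr)\ge\tfrac1{12}L_+-3L_0.
\end{aligned}
$$

The left side of (15) is therefore at least

$$\frac{L_0^2}{2W}-6\mu L_0+\frac{\mu W}{12}-\frac{L_0f}\Delta\ \ge\ \Bigl(\frac\mu{12}-18\mu^2\Bigr)W-\frac{L_0f}\Delta .$$

Taking $\mu=1/432$ proves (15).

*Case (ii).* Here the constants in $O(\cdot)$ depend only on $K$. Put $V=W/2-L_0$. By (14),

$$V\ge L_0\frac{(2x-1)^2}{2x(1-x)}\ge8L_0\bigl(x-\tfrac12\bigr)^2.$$

The values $r_-,r_0,r_+$ are all $\frac12+O(1/T)$, so

$$g_3+g_4=L_-(\tfrac12-x)+L_+(x'-\tfrac12)+O(W/T)=V-L_0(x'-x)+O(W/T).$$

Since $|\omega(r_0)-1|\le J\Delta$, we also have

$$h(x)/\Delta\ge1-J|x-\tfrac12|-J\Delta\ge\tfrac12-\tfrac12J^2(x-\tfrac12)^2-J\Delta .$$

Thus $L_0h(x)/\Delta\ge L_0/2-J^2V/16-O(W/T)$.

Take $\mu=\frac12+J^2/16$, and use $x'-x\le f$ and $L_0+V=W/2$. The left side of (15) is then at least

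$$W/4-O(W/T)-(\mu+1/\Delta)L_0f.$$

This proves (15) with $\kappa=\frac18$, for large $T$. ∎

We say that a calibrator is *strictly better* than PAV if its risk is smaller at every $p\in\Theta$. For an unbounded rule, we make this comparison after clipping both calibrators to $[\tau,1-\tau]$, for any $0<\tau\le\frac18$, so that both risks are finite.

**Theorem 10.** *For every $T\ge7$, there is one deterministic, monotonic calibrator that is strictly better than PAV for every convex RBPSR. For any fixed $K$ and all sufficiently large $T$, the same holds for the class $\mathcal C_K$.*

*Proof.* Make the four moves with step sizes $\epsilon\lambda_1,\dots,\epsilon\lambda_4$, and keep PAV on all other label sequences. For small $\epsilon$, the outputs on $y^-,y^0,y^+$ remain in $[\frac14,\frac78]$, where clipping has no effect.

By (2), (13) and $L_0\le W/2$, the risk falls by

$$\epsilon\textstyle\sum_l\lambda_lg_l+O(\epsilon^2)\,W\ \ge\ \bigl(\epsilon-O(\epsilon^2)\bigr)W.$$

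The error term is uniform over $p$ and over $\mathcal C_K$, because the normalized densities are uniformly bounded and uniformly Lipschitz. So one sufficiently small $\epsilon$ serves for all of them. Finally, sort the outputs and apply lemma 2. ∎

### 4.5. Strict rules

The next theorem shows in particular that the number seven in theorem 10 cannot be reduced.

**Theorem 11.** *For any bounded strict RBPSR, PAV is admissible if and only if $T\le6$.*

*Proof.* Let $T\ge7$ and suppose that PAV is admissible. Apply lemma 6 with

$$H=\bigl\{r\pm\zeta:r\in\{\tfrac12,r_-,r_0,r_+\}\bigr\}.$$

The resulting hyperprior has $|m_t-\operatorname{PAV}_t|\le2\zeta$ on $y^-,y^0,y^+$. Now integrate (13), taken with $\omega\equiv1$. Each $g_l$ is a sum of at most two terms $\pm L(y\mid p)\bigl(p_t-\operatorname{PAV}_t(y)\bigr)$, so its integral is at most $4\zeta\int W\,d\Pi$. Hence $1\le4\zeta\sum_l\lambda_l$, which is false for small $\zeta$.

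Now let $T\le6$, and let $q$ have risk nowhere larger than that of PAV. Both risks are polynomials in $p$, so the inequality extends to the closure of $\Theta$.

Define the *core* of $y$ by deleting its leading zeros and trailing ones. Outside the core, PAV equals $y$. We prove that $q(y)=\operatorname{PAV}(y)$ almost surely, by induction on the core length $N$. For $N=0$, take $p=y$ and use strictness.

For $N\ge2$, fix a window of $N$ positions. Put $p_t=0$ before the window and $p_t=1$ after it. By induction, only sequences whose core fills the window contribute to the risk difference. Such cores start with 1 and end with 0, so their likelihoods share the factors belonging to those two labels. Cancel these factors. By continuity, the reduced inequality holds for all monotonic $[0,1]$-valued sequences on the window.

By (4) and strictness, it now suffices to mix the reduced likelihoods so that every such core has positive weight and has posterior means equal to PAV.

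Begin with the uniform distribution on constant sequences. For a core with $k$ ones, this gives positive weight and posterior mean $k/N$. That is correct whenever PAV is constant on the core.

Otherwise, split the core at a jump of PAV. Let the left part have $A_1\ge1$ ones and $A_0$ zeros, and let the right part have $B_1$ ones and $B_0\ge1$ zeros. The left mean is smaller, so $A_1B_0<A_0B_1$. If $A_1B_0\ge2$, then $A_1+B_0\ge3$. This forces $A_0+B_1\le3$ and $A_0B_1\le2$, a contradiction.

The core therefore consists of the parts $(1,0,\dots,0)$ and $(1,\dots,1,0)$, say of lengths $i,j\ge2$. Their PAV values are $1/i$ and $1-1/j$. Add a point mass at the sequence $p$ consisting of $i$ zeros followed by $j$ ones. Its reduced likelihood vanishes on every other core. Choose the mass so that the uniform component has posterior weight $N/(ij)$, which is at most 1. The posterior means on the two parts are then

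$$\frac N{ij}\cdot\frac jN=\frac1i,\qquad 1-\frac N{ij}\cdot\frac iN=1-\frac1j.$$

Doing this for each such core completes the induction. ∎

## 5. Log-likelihood-ratios and priors

Let $\sigma$ be the inverse of the logit function. Suppose that the calibration trials are collected at known prior log-odds $\pi_0$. A calibrator $q$ then provides the log-likelihood-ratios $w_t=\operatorname{logit}q_t-\pi_0$. For $q=\operatorname{PAV}$, this is the PAV-LLR algorithm of [5], with the fixed $\pi_0$ in place of the log-odds of the observed label proportion.

An application with prior log-odds $\pi$ uses the posterior $\sigma(w_t+\pi)$. It weights the costs of the two classes by

$$v_1=\frac{\sigma(\pi)}{\sigma(\pi_0)},\qquad v_2=\frac{\sigma(-\pi)}{\sigma(-\pi_0)}.$$

Put $v(x)=v_1x+v_2(1-x)$ and $\phi(x)=v_1x/v(x)$, so that $\sigma(w_t+\pi)=\phi(q_t)$.

**Lemma 12.** *For every $\rho$ and $\pi$, there are an RBPSR $\rho'$ and a constant $\kappa>0$ such that*

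$$v_l\,C_\rho\bigl(\theta_l,\phi(q)\bigr)=\kappa\,C_{\rho'}(\theta_l,q),\qquad l=1,2.$$

*The two rules have the same number of thresholds. If $\rho$ is convex, then $\rho'\in\mathcal C_3$.*

*Proof.* Substitute $\eta=\phi(x)$ in (1). We have $v_1/\eta=v(x)/x$ and $v_2/(1-\eta)=v(x)/(1-x)$. So $\kappa\rho'$ is the image of $\rho$ under $\phi^{-1}$, weighted by the positive bounded function $v$. The map $\phi$ carries the thresholds of $\rho'$ bijectively onto those of $\rho$.

If $\rho$ has a density, the corresponding density $\omega'(x)$ is proportional to $\omega(\phi(x))/v(x)^3$. Thus $x^3\omega'(x)$ is proportional to $\eta^3\omega(\eta)$, and $(1-x)^3\omega'(x)$ is proportional to $(1-\eta)^3\omega(\eta)$. For $\rho\in\mathcal C_1$, the first is non-decreasing and the second is non-increasing. ∎

**Theorem 13.** *(i) At any prior, the PAV log-likelihood-ratios are admissible for every $T$ if and only if the RBPSR has at most three thresholds.*

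*(ii) There is an absolute constant $T_*$ such that, for each $T\ge T_*$, one deterministic, monotonic log-likelihood-ratio calibrator is strictly better than PAV for every convex RBPSR and every $-\infty<\pi<\infty$.*

*Proof.* By lemma 12, the weighted risk at prior $\pi$ is a positive multiple of $R_{\rho'}(p,q)$. Part (i) follows from theorems 4 and 8. Part (ii) follows from theorem 10 with $K=3$, whose calibrator depends on neither $\rho$ nor $\pi$. ∎

## 6. Discussion

On the training labels, PAV is optimal for every RBPSR. On new labels, it is admissible at all sample sizes exactly for the rules that describe decisions among at most four actions. A reporting scale with five categories already allows a uniform improvement, given enough trials.

The non-convex rules included in [5] change the answer to the simultaneous question. If only convex rules are considered, PAV is dominated by a single competitor, which for large $T$ works at every prior. Once all rules are admitted, any departure from PAV is worse for some rule and some true probabilities.

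The improvements constructed here are very small. The calibrator of theorem 10 alters PAV on only three of the $2^T$ label sequences, and we do not propose it as a practical replacement.

Our results concern new labels at the given scores. We have not treated interpolation to new scores, or the estimation of $\pi_0$ from the labels. Also, when $\rho$ has point masses, the dominating calibrator of theorem 8 may randomize, and we do not know whether a deterministic one always exists.

## Appendix A. Note on convexity and randomization

If both costs in (1) are convex, they are locally Lipschitz on $(0,1)$, so $\omega$ has a density. Their derivatives are $-(1-q)\omega(q)$ and $q\omega(q)$ almost everywhere. Requiring both to be non-decreasing gives the class $\mathcal C_1$, as in [6, 11]. For integral representations such as (1), see [7].

For a bounded rule without point masses, randomization is unnecessary. Given a random output $X$, continuity provides a number $q$ with $C_\rho(\theta_2,q)=\mathbb E\,C_\rho(\theta_2,X)$. If $q>0$, then $e(q,q)\le\mathbb E\,e(q,X)$ yields $C_\rho(\theta_1,q)\le\mathbb E\,C_\rho(\theta_1,X)$. If $q=0$, then $\rho((0,X))=0$ almost surely, and the same relation holds with equality. So $q$ is at least as good as $X$ for both classes.
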